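# On the Number of Needle Variations Needed in Neutral Type Problems with a Norm-Bounded Controlled Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a quasi-linear neutral problem with fixed initial data and end moments, in which the matrix multiplying the delayed derivative is a control ranging over an operator-norm ball. For the Euclidean norm in dimension $n\ge2$, one inequality added to the integral maximum principle implies all the first-order conditions given by simultaneous needle variations of this matrix, provided the velocity and the adjoint function are nonzero almost everywhere. For every other norm, and for $n=1$, no finite number of needles is enough. For each $k\ge2$ we construct a smooth problem with a locally optimal element, nondegenerate in the same sense, that passes all tests with $k$ needles and fails one with $k+1$.

Let $X$ be $R^n$ with an arbitrary norm and closed unit ball $B$, and let $X^*$ be the dual space of rows. Fix $\kappa>0$, and let $V$ be the set of $n\times n$ matrices of operator norm at most $\kappa$. Let $I=[t_0,t_1]$, and let $U\subset R^r$ be compact. The delays are increasing bijections of $R$, with $\tau$ locally absolutely continuous, $\eta\in C^1$, and

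$$\tau(t)\le t,\quad \dot\tau(t)>0\ \text{a.e.},\qquad \eta(t)<t,\quad \dot\eta(t)>0.$$

Put $\gamma=\tau^{-1}$ and $\sigma=\eta^{-1}$. On $f:I\times X^2\times U\to X$, $g:I\times X\to R^{l+1}$ and $q\in C^1(X,R^{l+1})$ we impose two conditions:

1) $f$, $g$ and their derivatives in the state variables are measurable in $t$ and continuous in the other arguments;

2) $f$ is bounded, $f_{x_1}$ and $f_{x_2}$ have an integrable majorant, and $g$, $g_x$ have integrable majorants on bounded subsets of $X$.

An *element* is a pair $\mu=(u,v)$ of measurable functions $u:I\to U$, $v:I\to V$. It determines the solution of

$$\dot x(t)=v(t)\dot x(\eta(t))+f(t,x(t),x(\tau(t)),u(t)),\quad t\in I,\tag{1}$$

$$x(t)=\varphi(t),\ \ t<t_0,\qquad x(t_0)=x_0,\tag{2}$$

where $\varphi\in C^1$ and $x_0$ are given. It also determines the vector

$$Q(\mu)=(Q^0,\dots,Q^l)^T=q(x(t_1))+\int_I g(t,x(t))\,dt .$$

<u>DEFINITION 1</u>. An element is *admissible* if $Q^1=\dots=Q^l=0$. An admissible element $\tilde\mu=(\tilde u,\tilde v)$ is *optimal* if it minimizes $Q^0$ over all admissible elements. It is *locally optimal* if, for some $\delta>0$, it does so over those with $\operatorname{mes}\{u\ne\tilde u\}\le\delta$ and $\sup\|v-\tilde v\|\le\delta$. The problem is *linear* if $l=0$, $f$ depends only on $t$, and $q,g$ are linear in $x$.

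This is Gorgodze's problem [1] with $A(t,v)=v$ and with $t_0,t_1,x_0,\varphi$ fixed. The integral terms amount to extra state coordinates. Local optimality in the sense of [1] implies local optimality in the present sense.

<u>DEFINITION 2</u>. An *extremal* is an admissible element $\tilde\mu$, together with a row $\pi=(\pi_0,\dots,\pi_l)\neq0$, $\pi_0\le0$, such that the solution of

$$\begin{cases}\dot\chi(t)=-\psi(t)f_{x_1}[t]-\psi(\gamma(t))f_{x_2}[\gamma(t)]\dot\gamma(t)-\pi g_x[t],&\chi(t_1)=\pi q_x(\tilde x(t_1)),\\ \psi(t)=\chi(t)+\psi(\sigma(t))\tilde v(\sigma(t))\dot\sigma(t),&\psi(t)=0,\ \ t>t_1,\end{cases}\tag{3}$$

satisfies, for all $u$ and $v$,

$$\int_I\psi(t)\big(f(t,\tilde x(t),\tilde x(\tau(t)),u(t))-f[t]\big)dt\le0,\tag{4}$$

$$\int_I\psi(t)\big(v(t)-\tilde v(t)\big)\dot{\tilde x}(\eta(t))\,dt\le0.\tag{5}$$

Here $[t]$ denotes evaluation along $\tilde\mu$. The extremal is *regular* if $\dot{\tilde x}(t)\ne0$ and $\psi(t)\ne0$ for almost all $t\in I$.

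Inequalities (4) and (5) are the conditions of [1] on the controls. To strengthen (5), one can vary $v$ simultaneously at several moments linked by the delay. For $s\in I\cap[t_0,\sigma(t_0))$, the *chain* of $s$ consists of those points $s_j=\sigma^{j-1}(s)$, $j=1,\dots,N=N(s)$, that lie in $I$. Put $y_0=\dot\varphi(\eta(s))$, $f_j=f[s_j]$ and $\chi_j=\chi(s_j)\,ds_j/ds$. For $A=(A_1,\dots,A_N)\in V^N$ define

$$H_s(A)=\sum_{j=1}^N\chi_jy_j,\qquad y_j=A_jy_{j-1}+f_j,\qquad \psi_N=\chi_N,\quad\psi_j=\chi_j+\psi_{j+1}A_{j+1}.\tag{6}$$

At $\tilde A=(\tilde v(s_1),\dots,\tilde v(s_N))$ we have $y_j=\dot{\tilde x}(s_j)$ and $\psi_j=\psi(s_j)\,ds_j/ds$.

<u>DEFINITION 3</u>. The *$k$-needle condition* $P_k$ holds if, for almost all $s$, we have $H_s(A)\le H_s(\tilde A)$ whenever $A\in V^N$ differs from $\tilde A$ in at most $k$ places. Condition $P_\infty$ requires this for all $A\in V^N$.

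Changing only $A_j$ by $\Delta$ changes $H_s$ by $\psi_j\Delta y_{j-1}$. Hence (5) is equivalent to $P_1$. The next statement shows that $P_\infty$ contains all the first-order information about $v$.

<u>PROPOSITION</u>. *(a) Every optimal element is an extremal satisfying $P_\infty$.*

*(b) Every locally optimal element is an extremal for which $\tilde A$ is a local maximum point of $H_s$ on $V^N$ for almost all $s$.*

*(c) If an extremal satisfies $P_\infty$, then $\pi Q(\tilde u,v)\le\pi Q(\tilde\mu)+o(\|v-\tilde v\|_{L_1})$. In a linear problem such an extremal is optimal.*

The two theorems below determine what must be added to (5) to reach $P_\infty$. We call a norm Euclidean if it comes from an inner product.

<u>THEOREM 1</u>. *Let the norm be Euclidean and $n\ge2$. Consider the inequality*

$$\|\psi(t)\|\,\|\dot{\tilde x}(t)\|\ \ge\ \|\psi(t)-\chi(t)\|\,\|\dot{\tilde x}(t)-f[t]\|\quad\text{for almost all }t\in I.\tag{7}$$

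*(i) An extremal satisfying $P_2$ satisfies (7).*

*(ii) A regular extremal satisfying (7) satisfies $P_\infty$.*

*(iii) If $n\ge3$, every locally optimal element is an extremal satisfying (7).*

*(iv) Some linear problem has a regular extremal violating (7). If $n=2$, this extremal can be chosen locally optimal.*

<u>THEOREM 2</u>. *Let $n=1$, or let the norm be non-Euclidean. For every $\kappa>0$ and $k\ge2$ there is a linear problem on $[0,k+1]$, with $\eta(t)=t-1$ and $C^\infty$ data, that has a locally optimal regular extremal satisfying $P_k$ and violating $P_{k+1}$.*

The number $k+1$ of delay steps is the least possible, because $P_k$ and $P_\infty$ coincide when the chains have at most $k$ points. The theorems and the Proposition give the following classification.

<u>COROLLARY</u>. *Some finite $P_k$ implies $P_\infty$ for all regular extremals of all problems (1), (2) if and only if the norm is Euclidean and $n\ge2$. The least such $k$ is then $2$. All locally optimal regular extremals of linear problems are optimal if and only if the norm is Euclidean and $n\ge3$.*

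<u>PROOF OF THE PROPOSITION</u>. Put $(S_vz)(t)=v(t)z(\eta(t))$, where $z=0$ to the left of $t_0$. A fixed power of $S_v$ vanishes. So the causal operators $R_v=(1-S_v)^{-1}$ are bounded in $L_1$ and $L_\infty$, uniformly in $v$. In particular, (1), (2) is uniquely solvable, with uniformly bounded $\dot x$.

Fix $\pi$ and an element $\mu=(u,v)$, with solution $x$ and with $\chi,\psi$ solving (3) along $\mu$. The second equation in (3) means that $\int\chi R_vz=\int\psi z$ for all $z$. For another element $\mu'$ put $d=\operatorname{mes}\{u'\ne u\}+\|v'-v\|_{L_1}$, and define $y$ by

$$y(t)=v'(t)y(\eta(t))+f(t,x(t),x(\tau(t)),u'(t)),\qquad y=\dot\varphi\ \text{ for }t<t_0 .$$

Then $\|y-\dot x\|_{L_1}=O(d)$, and $\xi=x'-x$ satisfies

$$\dot\xi=y-\dot x+R_{v'}\big[f(t,x',x'(\tau),u')-f(t,x,x(\tau),u')\big].$$

Gronwall's inequality gives $\max\|\xi\|=O(d)$, uniformly in $\mu,\mu'$. Put $T\xi=f_{x_1}\xi+f_{x_2}\xi(\tau)$, with derivatives taken along $\mu$. By dominated convergence, the bracket equals $T\xi+o(d)$ in $L_1$, and

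$$(R_{v'}-R_v)T\xi=R_{v'}(S_{v'}-S_v)R_vT\xi=o(d)\quad\text{in }L_1.$$

By (3), $\int\chi R_vT\xi=\int\psi T\xi=-\int(\dot\chi+\pi g_x)\xi$. Multiplying the equation for $\dot\xi$ by $\chi$ and integrating, we obtain

$$\pi Q(\mu')-\pi Q(\mu)=\int_I\chi(y-\dot x)\,dt+o(d).\tag{8}$$

In a linear problem the remainder is zero. For $\mu=\tilde\mu$ and $u'=\tilde u$, the integral in (8) equals

$$\int\big[H_s(v'(s_1),\dots,v'(s_N))-H_s(\tilde A)\big]ds.\tag{9}$$

This proves (c).

For (b) take $\delta$ from Definition 1, and for (a) take $\delta=\infty$. The elements obeying the two bounds in Definition 1 form a complete space in the metric $\varrho=\operatorname{mes}\{\mu\ne\mu'\}$. Let $\Phi$ be the Euclidean length of

$$\big((Q^0-Q^0(\tilde\mu)+\varepsilon^2)_+,\,Q^1,\dots,Q^l\big).$$

It is continuous and positive on this space, and $\Phi(\tilde\mu)=\varepsilon^2$. Ekeland's principle [2] gives $\mu_\varepsilon$ with $\varrho(\mu_\varepsilon,\tilde\mu)\le\varepsilon$ and $\Phi\ge\Phi(\mu_\varepsilon)-\varepsilon\varrho(\cdot,\mu_\varepsilon)$. Let $-\pi^\varepsilon$ be the gradient of $\Phi$ with respect to $Q$ at $\mu_\varepsilon$. Then $\pi^\varepsilon$ has length one and $\pi_0^\varepsilon\le0$.

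Let $\varepsilon<\delta$, and fix $\mu'$ with $\sup\|v'-\tilde v\|\le\delta$. Let $y^\varepsilon$ be the function $y$ for the pair $\mu_\varepsilon,\mu'$. Replace $\mu_\varepsilon$ by $\mu'$ on the chains starting in $[s,s+\theta]$. Formula (8) and Lebesgue's differentiation theorem, as $\theta\to0$, give

$$\sum_j\chi^\varepsilon(s_j)\,(y^\varepsilon-\dot x_\varepsilon)(s_j)\,\frac{ds_j}{ds}\le C\varepsilon\quad\text{for almost all }s.$$

Integrate in $s$ and let $\varepsilon\to0$ along a sequence for which $\pi^\varepsilon\to\pi$. The functions $y^\varepsilon$ and $\dot x_\varepsilon$ converge in $L_1$. The functions $\chi^\varepsilon$ converge uniformly, by dominated convergence and Gronwall's inequality for (3). Therefore $\int\chi(y-\dot{\tilde x})\le0$ for all such $\mu'$.

Taking $v'=\tilde v$ gives (4). Taking $u'=\tilde u$ shows that (9) is nonpositive. Now let $A$ belong to a countable dense subset of $V^N$. The set of $s$ with $N(s)=N$, $\max_j\|A_j-\tilde A_j\|<\delta$ and $H_s(A)>H_s(\tilde A)$ is null, as one sees by putting $v'(s_j)=A_j$ on its chains and $v'=\tilde v$ elsewhere. This proves the maximum properties in (a) and (b). They imply $P_1$, and hence (5), because $H_s$ is affine in each $A_j$ and $V$ is convex. ∎

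From now on $H$ denotes the function (6) with arbitrary data $y_0,f_j,\chi_j$. A point $A$ is *regular* if $y_j\ne0$ and $\psi_j\ne0$ for $1\le j\le N$. We may assume $\kappa=1$. Indeed, dividing $A_j$ by $\kappa$, dividing $y_j,f_j$ by $\kappa^j$, and multiplying $\chi_j,\psi_j$ by $\kappa^j$ preserves (6) and (7). A matrix in $V$ can then send $y$ to any vector of norm at most $\|y\|$, so $P_1$ reads

$$\psi_j\tilde A_jy_{j-1}=\|\psi_j\|\,\|y_{j-1}\|,\qquad j=1,\dots,N.\tag{10}$$

<u>LEMMA 1</u>. *Given $H$ and $\tilde A\in V^N$, there are a linear problem on $[0,N]$, with $\eta(t)=t-1$ and $C^\infty$ data, and an element with $\tilde v(s_j)=\tilde A_j$, having the following property. For $\pi=-1$ and $0<s<1$, the data of $H_s$ are those of $H$ multiplied by a number $\omega(s)>0$. If $\tilde A$ is a local maximum point of $H$, the element is locally optimal.*

<u>PROOF</u>. Take a $1$-periodic function $\omega\in C^\infty$ that vanishes to infinite order at the integers and is positive elsewhere. Let $\dot\varphi=\omega y_0$ and $\varphi(0)=x_0=0$. On $[j-1,j)$ put $f=\omega f_j$, $\chi=\omega\chi_j$ and $\tilde v=\tilde A_j$. Take $q=0$ and $g(t,x)=\dot\chi(t)x$. Then $\chi$ solves the first equation of (3), and

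$$Q^0=-\int_0^N\chi\dot x\,dt=-\int_0^1\omega(s)^2H\big(v(s),\dots,v(s+N-1)\big)\,ds.$$

All the assertions follow. ∎

<u>PROOF OF THEOREM 1</u>. Use orthonormal coordinates and identify rows with columns.

*Parts (i) and (iii).* At the last point of a chain, (7) is trivial. For $j<N$ put

$$w=\tilde A_jy_{j-1}=y_j-f_j,\qquad p=\psi_{j+1}\tilde A_{j+1}=\psi_j-\chi_j.$$

We may suppose $w,p\ne0$. By (10), $\psi_j=\alpha w$ and $y_j=\beta p$ with $\alpha,\beta\ge0$. We must show that $\alpha\beta\ge1$.

Multiply $\tilde A_j$ on the left, and $\tilde A_{j+1}$ on the right, by orthogonal matrices. This moves $w$ and $p$ to arbitrary vectors $w+\Delta w$ and $p+\Delta p$ of the same lengths. It changes $H$ by

$$\psi_j\cdot\Delta w+\Delta p\cdot y_j+\Delta p\cdot\Delta w=-\tfrac\alpha2\|\Delta w\|^2-\tfrac\beta2\|\Delta p\|^2+\Delta p\cdot\Delta w .$$

Suppose that some unit vector $z$ is orthogonal to $w$ and $p$, as is always the case for $n\ge3$. Small rotations give $\Delta w=t\xi z+O(t^2)$ and $\Delta p=t\zeta z+O(t^2)$ with arbitrary real $\xi,\zeta$. Either $P_2$ or local maximality then yields $\alpha\xi^2+\beta\zeta^2\ge2\xi\zeta$, whence $\alpha\beta\ge1$. Together with part (b) of the Proposition, this proves (iii).

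Otherwise $n=2$ and $w,p$ are independent. Reflect both in a line $z^\perp$. Condition $P_2$ gives the same inequality for $(\xi,\zeta)=(w\cdot z,\,p\cdot z)$, and this pair takes every direction. This completes (i).

*Part (ii).* If $y_0=0$, then $A_1$ has no effect and we delete the first step. So let $y_0\ne0$. Put $w_j=y_j-f_j$, $\lambda_j=\|\psi_j\|/\|y_{j-1}\|>0$ and $\lambda_{N+1}=0$. Equality in the Cauchy–Schwarz inequality, forced by (10), gives

$$\|w_j\|=\|y_{j-1}\|,\qquad\psi_j=\lambda_jw_j,\qquad\psi_j\tilde A_j=\lambda_jy_{j-1}.$$

Thus $\chi_j=\lambda_jw_j-\lambda_{j+1}y_j$, and (7) says that $\lambda_j\ge\lambda_{j+1}$.

Let $A'\in V^N$ generate $y_j'$ and $w_j'=A_j'y'_{j-1}$, and put $d_j=y_j'-y_j=w_j'-w_j$. Then

$$2\chi_jd_j=\lambda_j\big(\|w'_j\|^2-\|w_j\|^2-\|d_j\|^2\big)-\lambda_{j+1}\big(\|y'_j\|^2-\|y_j\|^2-\|d_j\|^2\big).$$

Summation gives

$$2\big(H(A')-H(\tilde A)\big)=-\sum_j(\lambda_j-\lambda_{j+1})\|d_j\|^2-\sum_j\lambda_j\big(\|y'_{j-1}\|^2-\|w'_j\|^2\big)\le0.$$

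*Part (iv).* Take $N=2$, let $\tilde A_1,\tilde A_2$ be the identity, and put

$$y_0=e_1,\quad f_1=\tfrac12e_2-e_1,\quad f_2=0,\quad\chi_1=\tfrac12e_1-e_2,\quad\chi_2=e_2.$$

Then $y_1=y_2=e_2/2$, $\psi_1=e_1/2$ and $\psi_2=e_2$. The point $\tilde A$ is regular and satisfies (10), while (7) would require $1/4\ge1$.

For $n=2$ write $A_1e_1=(1-\alpha_1,\beta_1)$ and $e_2A_2=(\beta_2,1-\alpha_2)$, where $\alpha_1,\alpha_2\ge0$. Then

$$H(A)-H(\tilde A)=-\alpha_1(\tfrac12+\beta_2)-\alpha_2(\tfrac12+\beta_1),$$

which is nonpositive near $\tilde A$. It remains to apply Lemma 1. ∎

Regularity cannot be omitted in (ii). For $H=e_1A_N\cdots A_1e_1$ with $N\ge3$, the point $\tilde A=0$ satisfies $P_{N-1}$ but not $P_N$.

The proof of Theorem 2 rests on a geometric property of the norm.

<u>DEFINITION 4</u>. The space $X$ *has a gap* if there are $a\in X^*$ and $z\in X$, $\|z\|<1$, such that the values of $\|z+w\|$ at the maximum points of $aw+\|z+w\|$ on $B$ do not form an interval. A single point counts as an interval.

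<u>LEMMA 2</u>. *Suppose that $X$ has no gap. Let $a\in X^*$, $\|z\|<1$, $w_0,w_1\in B$ and $0<\theta<1$. Then some $w\in B$ satisfies*

$$aw\ge(1-\theta)aw_0+\theta aw_1,\qquad\|z+w\|\ge(1-\theta)\|z+w_0\|+\theta\|z+w_1\|.\tag{11}$$

<u>PROOF</u>. Call the right-hand sides $\alpha$ and $r$, and suppose that no such $w$ exists. Then $\|z+w_0\|\ne\|z+w_1\|$, since otherwise $w_0$ or $w_1$ would do.

For $0\le\lambda\le1$, the maximum of $(1-\lambda)aw+\lambda\|z+w\|$ on $B$ is at least $(1-\lambda)\alpha+\lambda r$. Hence, for $\lambda<1$, no maximum point has $\|z+w\|=r$. For $\lambda=0$ all maximum points have $\|z+w\|<r$, and for $\lambda=1$ all have $\|z+w\|>r$.

The set of $\lambda$ admitting a maximum point with $\|z+w\|\le r$ is closed, and so is the corresponding set for $\ge r$. These sets cover $[0,1]$, so they meet at some $\lambda\in(0,1)$. This gives a gap with the row $(1-\lambda)a/\lambda$. ∎

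<u>LEMMA 3</u>. *If neither $X$ nor $X^*$ has a gap, then $n\ge2$ and the norm is Euclidean.*

<u>PROOF</u>. For $X=(R,|\cdot|)$, (11) fails with $z=\theta=1/2$, $a=w_0=-1$, $w_1=1$. So $n\ge2$.

*Step 1: the norm is strictly convex and smooth.* Suppose that a face $G=\{w\in B:bw=1\}$, $\|b\|=1$, has more than one point. Choose a row $a_0$ that has a unique maximum point $w_0$ on $G$. Choose $z$ with $0<\|z\|<1$ such that $z+w_0$ lies in the relative interior of $G$.

Then $\|z+w\|=1$ for $w\in G$ near $w_0$. On the other hand, $z+G\not\subset G$, so $\|z+w_1\|>1$ for some $w_1\in G$.

Apply (11) with $a=a_0+tb$ and let $t\to+\infty$. A limit point $w$ belongs to $G$ and satisfies (11) with $a=a_0$. For small $\theta$, the first inequality forces $w$ to be near $w_0$, which contradicts the second.

Thus $X$ is strictly convex. The same holds for $X^*$, so the norm of $X$ is $C^1$ away from $0$. For a unit vector $x$ let $x^*$ be the gradient of the norm at $x$, and put

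$$D(x,y)=1-x^*y\ge0,\qquad y\in B.$$

By strict convexity and compactness, $D(x,y)\to0$ implies $\|x-y\|\to0$, uniformly.

*Step 2: for unit vectors $x,y$ and $0<\theta<1$, there is a unit vector $w$ with*

$$D(x,w)\le\theta D(x,y),\qquad D(w,x)\ge\theta D(y,x).\tag{12}$$

Apply (11) with $a=x^*$, $z=-tx$, $w_0=x$, $w_1=y$, where $0<t<1$. Since $\|y-tx\|\ge1-ty^*x$, we obtain $w_t\in B$ with

$$D(x,w_t)\le\theta D(x,y),\qquad\|w_t-tx\|\ge1-t+t\theta D(y,x).$$

Let $p_t$ be a unit row with $p_t(w_t-tx)=\|w_t-tx\|$. As $p_tw_t\le1$, we have $1-p_tx\ge\theta D(y,x)$. Also $p_tw_t\to1$ as $t\to0$. So a limit point of $(w_t,p_t)$ has the form $(w,w^*)$, and it satisfies (12).

*Step 3: the supremum $\Lambda$ of $D(y,x)/D(x,y)$ over distinct unit vectors is finite.* For $0<h<1$ consider the caps $B(x,h)=\{w\in B:D(x,w)\le h\}$. Homotheties with centre $x$ show that

$$\operatorname{vol}B(x,h)\ge(h/2)^n\operatorname{vol}B,\qquad\operatorname{vol}B(x,4h)\le4^n\operatorname{vol}B(x,h).$$

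Put $K=4^{n+1}n$. Call $x$ *good* if $D(y,x)\le2Kh$ for all unit vectors $y\in B(x,h)$.

Suppose $x$ is not good. Take a unit vector $y\in B(x,h)$ violating this bound, and put

$$t=Kh/D(y,x)<1/2,\qquad p=(1-t)x^*+ty^*.$$

Then $1\ge\|p\|\ge py\ge1-h$. Define the unit vector $x_1$ by $x_1^*=p/\|p\|$. For $w\in B$,

$$(1-t)D(x,w)+tD(y,w)=1-pw\le h+D(x_1,w).\tag{13}$$

Hence $B(x_1,h)$ lies in the part of $B(x,4h)$ where $tD(y,\cdot)\le2h$. The homothety with centre $x$ and ratio $1-2/K$ maps $B(x,4h)$ into the part where $tD(y,\cdot)\ge2h$. Therefore

$$\operatorname{vol}B(x_1,h)\le\frac{2n}K\operatorname{vol}B(x,4h)\le\frac12\operatorname{vol}B(x,h).$$

Repeating the construction, we obtain points $x=x_0,x_1,\dots$ that reach a good point $x^h$ in at most $n\log_2(2/h)$ steps. By (13), $D(x_i,w)+2h\le2\big(D(x_{i+1},w)+2h\big)$. Consequently

$$D(x_i,x_{i+m})\le2^{m+1}h\le2\sqrt h\qquad\text{for }m\le\tfrac12\log_2(1/h).$$

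For small $h$ the sequence splits into at most $2n+1$ blocks of such length. So $x^h\to x$ as $h\to0$.

Now fix a unit vector $y\ne x$. For small $h$, apply (12) to $x^h,y$ with $\theta=h/D(x^h,y)$. Since $x^h$ is good, $D(y,x^h)\le2KD(x^h,y)$. Letting $h\to0$ gives $\Lambda\le2K$.

*Step 4: $\Lambda=1$.* Clearly $\Lambda\ge1$. In this step the constants $C$, and those implied by $O(\cdot)$, depend only on $\Lambda$. Fix $0<\delta\le1/(2\Lambda+2)$ and a positive integer $m$, and put $\varepsilon=\delta^{m+1}$, $\rho=\Lambda+\varepsilon$. Choose unit vectors $e\ne y$ with $D(y,e)\ge(\Lambda-\varepsilon)D(e,y)$. Define

$$F(\xi)=\|e+\xi\|-e^*(e+\xi),\qquad E(\xi,\zeta)=F(\zeta)-F(\xi)-F'(\xi)(\zeta-\xi)\ge0.$$

The function $F$ is convex, $F(0)=0$, $F'(0)=0$, and $E(0,\xi)=F(\xi)$. Moreover, $E(\xi,\zeta)$ equals $\|e+\zeta\|$ times the value of $D$ at the normalizations of $e+\xi$ and $e+\zeta$. Thus, in a small ball about $0$,

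$$E(\xi,\zeta)\le\rho E(\zeta,\xi),\qquad E(\xi,\zeta)=F(\zeta)+E(\xi,0)-F'(\xi)\zeta.\tag{14}$$

In particular, $E(\xi,0)\le\rho F(\xi)$ and $F(\xi)\le F'(\xi)\xi\le(1+\rho)F(\xi)$. Put $c=1/(2\rho)$. These bounds give

$$F(-c\xi)/c\le E(-c\xi,\xi)\le\rho E(\xi,-c\xi)\le\rho F(-c\xi)+2\rho(1+\rho)F(\xi),$$

and hence

$$F(-c\xi)\le CF(\xi).\tag{15}$$

Let $h_i=\delta^{2i}h_0$ for $i=1,\dots,m$, with $h_0$ small enough. By (12), the ball contains points $\xi_i$ with

$$F(\xi_i)\le h_i,\qquad E(\xi_i,0)\ge(\Lambda-\varepsilon)h_i.$$

Consider the $m\times m$ matrix

$$M_{ij}=F'(\xi_i)\xi_j/\sqrt{h_ih_j}.$$

Its rank is at most $n$. Since $F'(\xi_i)\xi_i=F(\xi_i)+E(\xi_i,0)$ and $E(\xi_i,0)\le\rho F(\xi_i)$, we have $M_{ii}=1+\Lambda+O(\varepsilon)$. Expanding $E(\xi_i,\xi)\le\rho E(\xi,\xi_i)$ by (14) gives, for all $\xi$ in the ball,

$$\rho F'(\xi)\xi_i-F'(\xi_i)\xi\le2\varepsilon h_i+\rho^2F(\xi).\tag{16}$$

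We claim that all entries of $M$ are bounded by $C$. Let $i<j$ and $t=\sqrt{h_j/h_i}$, so that $\varepsilon/\delta\le t\le\delta\le c$. Put $\xi=t\xi_i$ in (16) and use $F'(t\xi_i)\xi_i\ge F(t\xi_i)/t$. This yields

$$F(t\xi_i)\le Ct^2h_i=Ch_j.$$

Let $\xi\in\{\xi_j,-c\xi_j\}$ and $\zeta\in\{t\xi_i,-ct\xi_i\}$. By (15), both $F(\xi)$ and $F(\zeta)$ are at most $Ch_j$. By (14),

$$F'(\xi)\zeta\le F(\zeta)+\rho F(\xi)\le Ch_j.$$

The two choices of $\zeta$ give $|F'(\xi)\xi_i|\le C\sqrt{h_ih_j}$, and in particular $|M_{ji}|\le C$. Inserting the two choices of $\xi$ in (16) then gives $|M_{ij}|\le C$. This proves the claim.

The columns of $M$ thus lie in a ball of radius $C$, for the maximum norm, in a space of dimension at most $n$. Since $C$ does not depend on $m$, we may take $m>(1+2C/\delta)^n$. Comparison of volumes shows that two columns, with indices $i<j$, are then within distance $\delta$. Hence both $M_{ij}$ and $M_{ji}$ equal $1+\Lambda+O(\delta)$. But (16) with $\xi=\xi_j$ gives

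$$\rho M_{ji}-M_{ij}\le2\varepsilon/t+\rho^2t=O(\delta).$$

Therefore $\Lambda^2-1=O(\delta)$. As $\delta$ is arbitrarily small, $\Lambda=1$.

It follows that $x^*y=y^*x$ for all unit vectors. Let $J$ be the gradient of $\frac12\|\cdot\|^2$. Then $J(x)y=J(y)x$ for all $x,y\in X$. So this form is symmetric and bilinear, and $J(x)x=\|x\|^2$. ∎

<u>LEMMA 4</u>. *Suppose that $X$ or $X^*$ has a gap, and let $N\ge3$. Then there are data in $X$ and a regular local maximum point $\tilde A$ of $H$ that is not a global one, such that every $A\in V^N$ with $H(A)>H(\tilde A)$ differs from $\tilde A$ in all $N$ places.*

<u>PROOF</u>. First let $X$ have a gap, given by $a,z$. Choose an exposed point $e$ of $B$ and a unit row $b$ exposing it. Thus $\|y\|\le r$ and $by=r$ together imply $y=re$.

Let $r_1^-<r_1^+$ be the least and greatest of the values in Definition 4. For $j=1,\dots,N-1$ choose $c_j$ strictly between $r_j^-$ and $r_j^+$, different from their midpoint, and put $r_{j+1}^\pm=|r_j^\pm-c_j|$. These two numbers are positive and distinct. Take $y_0=e$, $f_1=z$, $f_{j+1}=-c_je$, and

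$$H=ay_1+(1+\varepsilon\theta)\,by_2+\sum_{j=3}^N\varepsilon^{j-2}\,by_j,\qquad\varepsilon>0,\quad|\theta|\le1 .$$

*Step 1: equalizing two maxima.* Write $H=H_0+\varepsilon H_1+O(\varepsilon^2)$, where $H_0=ay_1+by_2$ and $H_1=\theta by_2+by_3$. Cover $V^N$ by the compact sets

$$Z^\pm=\{A:\pm(\|y_1\|-c_1)\ge0\}.$$

On both sets $H_0$ has the same maximum $m_0$. It is attained exactly when $A_1e$ is a maximum point from Definition 4 and $A_2y_1=\|y_1\|e$. At such points of $Z^\pm$,

$$H_1\le(1\pm\theta)\,\big|\,\|y_1\|-c_1\big|-c_2,\tag{17}$$

with equality for a suitable $A_3$. By compactness, uniformly in $\theta$,

$$\max_{Z^\pm}H=m_0+\varepsilon\big((1\pm\theta)r_2^\pm-c_2\big)+o(\varepsilon).\tag{18}$$

For small $\varepsilon$, the difference of these maxima has opposite signs at $\theta=1$ and $\theta=-1$. So it vanishes at some $\theta_\varepsilon$, and

$$\theta_\varepsilon\to\frac{r_2^--r_2^+}{r_2^-+r_2^+}\in(-1,1).$$

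For $\theta=\theta_\varepsilon$, let $\Sigma_\varepsilon^\pm$ be the nonempty sets of global maximum points of $H$ lying in $Z^\pm$. Let $\Sigma^\pm$ be the compact sets of their limit points as $\varepsilon\to0$.

*Step 2: the limit points.* Let $A\in\Sigma^\pm$. Since $H_0\le m_0$, relations (17) and (18) force $H_0(A)=m_0$ and $\|y_1\|=r_1^\pm$. For $j\ge2$ we have $\psi_j=\varepsilon^{j-2}(b+O(\varepsilon))$ uniformly on $V^N$. Passing to the limit in (10) gives $A_jy_{j-1}=\|y_{j-1}\|e$ for these $j$. By induction,

$$y_{j+1}=(r_j^\pm-c_j)e\ne0,\qquad1\le j<N.$$

The ball $z+B$ contains $0$ in its interior, so the maximum of $ay+\|y\|$ on it is positive. This maximum equals $(a+bA_2)y_1$. Hence $y_1\ne0$ and $a+bA_2\ne0$. Note also that $\psi_1=a+bA_2+O(\varepsilon)$.

Any $A^+\in\Sigma^+$ and $A^-\in\Sigma^-$ differ in every place $j$:

- For $j=1$, the norms of $y_1^+$ and $y_1^-$ differ.
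- For $j=2$, equality would give a row $p=bA_2^\pm$ with $\|p\|\le1$ and $py_1^\pm=\|y_1^\pm\|$. The norm would be affine on $[y_1^-,y_1^+]$. Every point of this segment would maximize $ay+\|y\|$ on $z+B$, and the norms would fill $[r_1^-,r_1^+]$. This contradicts the gap.
- For $j\ge3$, the vectors $y_{j-1}^\pm$ are multiples of $e$ with opposite signs. So $A_j^+e=-A_j^-e\ne0$.

*Step 3: breaking the tie.* Choose compact neighbourhoods $W^\pm$ of $\Sigma^\pm$ in $V^N$ so small that points of $W^+$ and $W^-$ differ in every place. We may also require that on $W^\pm$ all $y_j\ne0$, $a+bA_2\ne0$ and $\pm by_2>0$. Fix $\varepsilon$ so small that $\Sigma_\varepsilon^\pm$ lies in the interior of $W^\pm$ relative to $V^N$, and all points of $W^\pm$ are regular.

Now increase $\theta$ slightly from $\theta_\varepsilon$. The maximum of $H$ on $W^+$ rises, and the maximum on $W^-$ falls. Both remain greater than all values of $H$ outside the interiors of these sets. A maximum point $\tilde A$ on $W^-$ is therefore a regular local maximum point that is not global, and every better point lies in $W^+$.

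*Step 4: the dual case.* If $X^*$ has a gap, carry out the construction in $X^*$. With $f_0=y_0$,

$$H=\sum_{0\le i<j\le N}\chi_jA_j\cdots A_{i+1}f_i+\text{const}.$$

Define data in $X$ by $\hat A_j=A_{N+1-j}^T$, $\hat f_i=\chi_{N-i}$ for $0\le i<N$, and $\hat\chi_j=f_{N-j}$ for $1\le j\le N$. This preserves the operator norms, and it preserves $H$ up to a constant. For the same indices, $\hat y_i=\psi_{N-i}\ne0$ and $\hat\psi_j=y_{N-j}\ne0$. It remains to choose $\hat f_N$ so that $\hat y_N\ne0$. ∎

<u>PROOF OF THEOREM 2</u>. By Lemma 3, $X$ or $X^*$ has a gap. Apply Lemma 4 with $N=k+1$, and then Lemma 1. The resulting element is locally optimal and regular. It satisfies $P_k$, and hence (5), but it violates $P_{k+1}$. Condition (4) is trivial in a linear problem. ∎

We close with the relation to earlier work. Conditions (3)–(5) are taken from [1]; see also [3]. The conditions of [1] on the initial data and the end moments are not treated here. Other maximum principles for neutral equations are given in [4, 5].

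The Proposition is included for completeness, and its idea is not new. For commensurate constant delays, such statements come from the reduction to a system without delay. For delayed controls, Boccia and Vinter [6], building on work of Warga and Zhu, prove a condition with simultaneous variations and point out that it is stronger than the pointwise one. To our knowledge, inequality (7), its completeness, the strict hierarchy for all other norms, and Lemma 3 are new.

Several tools have known antecedents. The two-needle calculation is a form of the global optimality test for the trust-region problem [7], and the use of a spare dimension in Theorem 1(iii) is familiar from low-rank semidefinite programming [8]. In Lemma 3, the comparison of caps is in the spirit of [9], and a bound on $\Lambda$ is a version of the engulfing property of convex functions [10]. The final passage from a symmetric duality map to an inner product is classical.
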